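# A Short Proof of Universal Measurement Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the universal measurement compression theorem of Berta, Renes, and Wilde. For a measurement with finitely many outcomes on a finite-dimensional system, the theorem determines the rates of classical communication and shared randomness at which many uses can be simulated on arbitrary inputs, with sender and receiver both learning the outcomes. We write the first-order condition for a nearly optimal input as an operator inequality, extend it to many copies by multiplicativity of the operator norm, and draw a random codebook. Achievability then needs only linear algebra, calculus, elementary probability, and the Golden–Thompson inequality. The same method achieves the rate region that these authors give when only the receiver learns the outcomes. We show by example that this second region is not always optimal.

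## I. Introduction

The outcome of a quantum measurement is partly information about the measured system and partly noise. Attempts to separate the two go back to Groenewold [2]. Winter [3] did so operationally for independent copies of a known state. He showed that two parties who share randomness can reproduce the outcomes $X$ by communicating at the rate $I(X:R)$, where $R$ purifies the input (see also [4, 5]). This leaves a natural question:

> *What does it cost to simulate a measurement when nothing is known about its input?*

Berta, Renes, and Wilde [1] answered it in terms of

$$
I_*=\max_\rho I(X:R),\qquad H_*=\max_\rho H(X).
$$

If both parties must learn the outcomes, a communication rate $C$ and a shared randomness rate $S$ suffice exactly when $C\ge I_*$ and $C+S\ge H_*$.

The difficulty is that one protocol must serve all inputs, including those entangled across the copies. The proof in [1] passes from randomness extractors to state merging and then to state splitting. It applies the post-selection technique [6], and evaluates the resulting smooth entropies with Carathéodory's theorem and the quantum asymptotic equipartition property. We know of no other proof of the full rate region. The later convex-split proofs of measurement compression [7, 8] assume a known input.

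Shorter ways of handling arbitrary inputs have been found for the related quantum reverse Shannon theorem [9, 10], where entanglement is free. Cao, Jain, and Tomamichel [11] replace post-selection by a minimax theorem. They then use one-shot state splitting, smoothing inequalities, and the additivity of the sandwiched Rényi information of a channel [12]. Closest in outline to our argument, Berta and Cheng [13] approximate the isometry of the channel by a single contraction and build a protocol from it. They find the contraction by semidefinite duality and evaluate its cost through symmetric purifications. Related uniform approximations and protocols appear in [14–16]. None of these simulation results, as far as we know, accounts for shared randomness.

Our aim is to show that the approximating contraction can be written down directly, with the single-letter rates already visible in it.

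## II. Summary of Results

We prove the main theorem of [1], which is Theorem 7 there and Theorem 4 here, including its converse and the boundary of the rate region. Achievability takes three steps.

1. Setting a derivative to zero turns each of the bounds $I(X:R)\le I_*$ and $H(X)\le H_*$ into an operator inequality on one copy of the input (Lemma 1).
2. Since $\|B^{\otimes n}\|=\|B\|^n$, such an inequality gives a tail bound on $n$ copies that holds for all inputs at once (Lemma 2). Cutting off the tails leaves roughly $e^{nH_*}$ measurement effects, whose norms sum to at most roughly $e^{nI_*}$ (Proposition 3).
3. A random sample of these effects is the protocol (Proposition 6).

There is no state merging or splitting, and no smooth entropy calculus. We also use no de Finetti reduction, representation theory, minimax or duality theorem, or additivity theorem.

The third step is Winter's random codebook [3], analyzed with the Ahlswede–Winter bound [17]. Random sampling of effects without reference to an input state also occurs in [18, 19]. The first step is an operator version of the Kuhn–Tucker condition for channel capacity [20], and linearizing an entropy in order to treat correlated inputs is familiar from entropy accumulation [21]. Truncations by sums of input and output projectors were built from Schur–Weyl duality in [9, 22]. The norm bound in the second step is a form of the equipartition property for channels proved by post-selection in [23]. Our contribution is the elementary derivation of the truncation, and the observation that it lets Winter's codebook achieve the whole region on arbitrary inputs.

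Reference [1, Theorem 10] also states a region for non-feedback simulation, in which only the receiver needs the outcomes. We prove its achievability with the same lemmas (Theorem 7). We do not prove the converse stated there, because it fails in general (Proposition 9).

Section III fixes notation and Section IV constructs the truncation. Section V proves the coding theorems, and Sections VI and VII contain extensions and concluding remarks. The appendices give the sampling bound and the counterexample.

## III. Preliminaries

**Operators.** Hilbert spaces are finite-dimensional and alphabets are finite. Logarithms are natural, so rates are in nats. We write $\|\cdot\|$ for the operator norm and identify scalars with multiples of the identity. For Hermitian $G$, the symbol $\{G\le a\}$ denotes a spectral projector, and $G^{(n)}=\sum_{i=1}^nG_i$, where $G_i$ acts as $G$ on the $i$th of $n$ copies.

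The input space $A$ has dimension $d$. If $G$ acts on $A$, then $G^{(n)}$ has at most

$$
\nu=(n+1)^d
$$

distinct eigenvalues. Bold letters denote strings of length $n$. Single-copy objects extend to strings by products, as in $p_{\mathbf x}=\prod_ip_{x_i}$ and $V_{\mathbf x}=\bigotimes_iV_{x_i}$.

**Measurements.** Let $\mathcal M(\rho)=\sum_x\operatorname{tr}[M_x\rho]\,|x\rangle\langle x|$, where $M_x\ge0$ and $\sum_xM_x=1$. We discard outcomes with $M_x=0$ and regard $V_x=\sqrt{M_x}$ as a map from $A$ onto $A_x=\operatorname{supp}M_x$. The column $V=(V_x)_x$ is then an isometry from $A$ to $\bigoplus_xA_x$.

Any column $B=(B_x)_x$ satisfies $\|B\|^2=\|\sum_xB_x^\dagger B_x\|$ and defines two completely positive maps,

$$
\mathcal E_B(\rho)=\bigoplus_xB_x\rho B_x^\dagger,\qquad
\mathcal M_B(\rho)=\sum_x\operatorname{tr}[B_x\rho B_x^\dagger]\,|x\rangle\langle x| .
$$

The channels $\mathcal E_V$ and $\mathcal M_V=\mathcal M$ map positive definite states to positive definite states.

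**Diamond Norm.** For a Hermiticity-preserving map $\mathcal F$, let $\|\mathcal F\|_\diamond$ be the supremum of $\|(\mathcal F\otimes\mathrm{id})(\psi)\|_1$ over states $\psi$ of the input and a reference. We have $B\psi B^\dagger-B'\psi B'^\dagger=(B-B')\psi B^\dagger+B'\psi(B-B')^\dagger$, and measuring the block index cannot increase the trace norm. Hence

$$
\|\mathcal M_B-\mathcal M_{B'}\|_\diamond\le(\|B\|+\|B'\|)\,\|B-B'\|. \tag{1}
$$

**Entropies.** Let $H(\rho)=-\operatorname{tr}[\rho\log\rho]$. Given an input $\rho$, we evaluate $H(X)$ and $I(X:R)=H(X)+H(R)-H(XR)$ after applying $\mathcal M$ to a purification $|\rho\rangle_{AR}$. The two marginals of $V_x|\rho\rangle$ have the same nonzero eigenvalues, so

$$
I(X:R)=H(\rho)+H(\mathcal M(\rho))-H(\mathcal E_V(\rho)). \tag{2}
$$

The converse uses the chain rule and data processing for mutual information, and the bound $I(Y:R)\le H(Y)$ for classical $Y$. It also uses the Fannes–Audenaert inequality [24], by which states in dimension $D$ satisfy

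$$
|H(\tau)-H(\tau')|\le\tfrac12\|\tau-\tau'\|_1\log D+\log2. \tag{3}
$$

## IV. Truncating a Measurement

We begin with the first-order condition. A logarithmic barrier keeps the maximizer away from the boundary, and no concavity is needed.

**Lemma 1.** *Let $g(\rho)=\sum_js_jH(\Phi_j(\rho))$ be a finite sum, where the $s_j$ are real and the $\Phi_j$ are channels on $A$ that preserve positive definiteness. For every $\delta>0$ there is a state $\sigma>0$ such that*

$$
\Gamma:=-\sum_js_j\,\Phi_j^\dagger\big(\log\Phi_j(\sigma)\big)\le\max_\rho g(\rho)+\delta .
$$

*Proof.* The function $g(\rho)+\frac\delta d\log\det\rho$ tends to $-\infty$ at the boundary of the state space, so it has a maximizer $\sigma>0$. The derivative of $H$ at $\tau>0$ in a traceless Hermitian direction $Y$ is $-\operatorname{tr}[Y\log\tau]$. Stationarity at $\sigma$ therefore gives $\operatorname{tr}[Y(\Gamma+\frac\delta d\sigma^{-1})]=0$ for all such $Y$. Thus $\Gamma+\frac\delta d\sigma^{-1}$ is a scalar, and its expectation in $\sigma$ shows that this scalar is $g(\sigma)+\delta$. Dropping the positive term $\frac\delta d\sigma^{-1}$ proves the claim. ∎

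The next lemma is a Chernoff bound in which no input state appears. It is the reason that the protocol is universal.

**Lemma 2.** *Let $V$ be an isometry, and let $F,G$ be Hermitian with $V^\dagger GV\le F$. For every $\delta>0$ there is $\kappa>0$ such that, for all $n$ and all real $a$,*

$$
\big\|\{G^{(n)}>a+n\delta\}\,V^{\otimes n}\,\{F^{(n)}\le a\}\big\|\le e^{-\kappa n}.
$$

*Proof.* Let $B_t=e^{tG}Ve^{-tF}$. As $t\downarrow0$,

$$
B_t^\dagger B_t=1+2t(V^\dagger GV-F)+O(t^2)\le1+O(t^2).
$$

Hence we can fix $t>0$ with $\|B_t\|\le e^{t\delta/2}$. Since $V^{\otimes n}=e^{-tG^{(n)}}B_t^{\otimes n}e^{tF^{(n)}}$, the norm in question is at most $e^{-t(a+n\delta)}\|B_t\|^ne^{ta}\le e^{-nt\delta/2}$. ∎

Together, the two lemmas give the truncation.

**Proposition 3.** *For every $\delta>0$ there is $\kappa>0$ with the following property. For all large $n$ there are a column $\tilde V$ of maps $\tilde V_{\mathbf x}:A^{\otimes n}\to A_{\mathbf x}$ and a strictly positive probability distribution $r$ on strings such that*

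$$
\|\tilde V\|\le1,\qquad\|\tilde V-V^{\otimes n}\|\le e^{-\kappa n}, \tag{4}
$$

$$
\|\tilde V_{\mathbf x}\|^2\le e^{n(I_*+3\delta)}\,r_{\mathbf x}\quad\text{for all }\mathbf x, \tag{5}
$$

$$
r_{\mathbf x}\ge e^{-n(H_*+3\delta)}\quad\text{whenever }\tilde V_{\mathbf x}\ne0. \tag{6}
$$

*Proof.* Apply Lemma 1 to (2) and to $H(\mathcal M(\rho))$, obtaining states $\sigma$ and $\sigma'$. Put $p_x=\operatorname{tr}[M_x\sigma]$, $p'_x=\operatorname{tr}[M_x\sigma']$, and $\sigma_x=V_x\sigma V_x^\dagger/p_x$. In terms of

$$
G=\bigoplus_x\log\sigma_x,\qquad G'=\bigoplus_x(-\log p'_x)\,1_{A_x},
$$

the two conclusions of the lemma read

$$
V^\dagger GV\le\log\sigma+I_*+\delta,\qquad V^\dagger G'V\le H_*+\delta. \tag{7}
$$

Let $\log\sigma^{\otimes n}=\sum_aaP_a$ be the spectral decomposition, which has at most $\nu$ terms. Define

$$
Q_a=\{G^{(n)}\le a+n(I_*+2\delta)\},\qquad T=\{G'^{(n)}\le n(H_*+2\delta)\},
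$$

$$
B=T\sum_aQ_aV^{\otimes n}P_a .
$$

Then

$$
V^{\otimes n}-B=(1-T)V^{\otimes n}+T\sum_a(1-Q_a)V^{\otimes n}P_a .
$$

By (7) and Lemma 2, each of these at most $\nu+1$ terms has norm at most $e^{-2\kappa n}$, for some $\kappa>0$ independent of $a$ and $n$. Passing to $\tilde V=B/\max\{1,\|B\|\}$ at most doubles the distance to $V^{\otimes n}$. This gives (4) for large $n$.

The projector $Q_a$ is block diagonal, with blocks $Q_{a,\mathbf x}=\{\sigma_{\mathbf x}\le e^{a+n(I_*+2\delta)}\}$. From $P_a\le e^{-a}\sigma^{\otimes n}$ we get

$$
Q_{a,\mathbf x}V_{\mathbf x}P_aV_{\mathbf x}^\dagger Q_{a,\mathbf x}
\le e^{-a}p_{\mathbf x}\,Q_{a,\mathbf x}\sigma_{\mathbf x}Q_{a,\mathbf x}
\le e^{n(I_*+2\delta)}p_{\mathbf x}. \tag{8}
$$

The triangle inequality now gives $\|\tilde V_{\mathbf x}\|^2\le\nu^2e^{n(I_*+2\delta)}p_{\mathbf x}$. Moreover, $T$ removes every block with $p'_{\mathbf x}<e^{-n(H_*+2\delta)}$. So $r_{\mathbf x}=\frac12(p_{\mathbf x}+p'_{\mathbf x})$ satisfies (5) and (6) as soon as $2\nu^2\le e^{n\delta}$. ∎

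## V. Universal Measurement Compression

We use the model of [1].

**Definition (Measurement Compression).** Alice holds $A^{\otimes n}$ and shares with Bob a uniformly random $k\in\{1,\dots,K\}$, independent of the input. She performs a local operation depending on $k$ and sends a classical message $\ell$ with $L$ possible values. Bob produces a string $\mathbf X_B$ from $k$, $\ell$, and private randomness. In a *feedback* simulation, Alice also outputs a string $\mathbf X_A$. All other registers are discarded.

The *error* is the diamond distance between the resulting channel and $\mathcal M^{\otimes n}$, whose outcome is copied to both parties in the feedback case. A pair $C,S\ge0$ is *achievable* if some sequence of protocols has vanishing error, $\limsup\frac1n\log L\le C$, and $\limsup\frac1n\log K\le S$.

### A. Feedback Simulation

**Theorem 4** (Berta, Renes, and Wilde [1, Theorem 7])**.** *A pair $C,S\ge0$ is achievable for the feedback simulation of $\mathcal M$ if and only if*

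$$
C\ge I_*,\qquad C+S\ge H_*. \tag{9}
$$

*Thus the least communication rate at randomness rate $S$ is $\max\{I_*,H_*-S\}$.*

The two directions are Propositions 5 and 6. The converse is the standard entropic argument (compare [3, 5]).

**Proposition 5 (Converse).** *Every pair achievable with feedback satisfies (9).*

*Proof.* Run the protocol on $|\rho\rangle_{AR}^{\otimes n}$. Bob's output is generated from $(k,\ell)$, and $k$ is independent of $R^n$. Therefore

$$
I(\mathbf X_B:R^n)\le I(k\ell:R^n)=I(\ell:R^n|k)\le\log L,
$$

$$
I(\mathbf X_B:\mathbf X_A)\le I(k\ell:\mathbf X_A)\le\log KL .
$$

For the ideal measurement, the left sides equal $nI(X:R)$ and $nH(X)$. Since the error vanishes, (3) shows that the actual values differ from these by $o(n)$. Divide by $n$, let $n\to\infty$, and maximize each bound over $\rho$. ∎

**Proposition 6 (Achievability).** *Every pair $C,S\ge0$ satisfying (9) is achievable with feedback.*

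*Proof.* Fix $\delta>0$ and take $\tilde V$, $r$, and $\kappa$ from Proposition 3. We may assume $\kappa\le\delta/4$. Put $\varepsilon=e^{-\kappa n}$ and $E_{\mathbf x}=\tilde V_{\mathbf x}^\dagger\tilde V_{\mathbf x}$. Let $K$ and $L$ be the least powers of two with $K\ge e^{nS}$ and $L\ge e^{n(C+4\delta)}$.

Draw a $K\times L$ array of strings $\mathbf x(k,\ell)$ independently from $r$. Let $f_{\mathbf x}$ be the number of occurrences of $\mathbf x$, divided by its expectation $KLr_{\mathbf x}$. We want the array to satisfy

$$
\frac1L\sum_{\ell=1}^L\frac{E_{\mathbf x(k,\ell)}}{r_{\mathbf x(k,\ell)}}\le1+\varepsilon\quad\text{for every }k, \tag{10}
$$

$$
|f_{\mathbf x}-1|\le\varepsilon\quad\text{whenever }\tilde V_{\mathbf x}\ne0. \tag{11}
$$

Both are instances of the sampling bound, Lemma 8 in Appendix A, with $G=1$. For (10) there are $L$ samples, and (5) allows $\lambda=e^{n(I_*+3\delta)}$. For (11) we apply the scalar case to the indicator function of $\mathbf x$. There are then $KL$ samples, and (6) allows $\lambda=e^{n(H_*+3\delta)}$. By (9) and a union bound, the probability that some condition fails is at most

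$$
2\,(Kd^n+|X|^n)\exp\!\big(-e^{n\delta/2}/4\big).
$$

This tends to zero, so for large $n$ we can fix an array satisfying (10) and (11).

Given $k$, Alice performs the measurement with effects

$$
\Lambda_{\ell|k}=\frac{E_{\mathbf x(k,\ell)}}{(1+\varepsilon)\,L\,r_{\mathbf x(k,\ell)}}\quad(1\le\ell\le L),\qquad
\Lambda_{0|k}=1-\sum_{\ell=1}^L\Lambda_{\ell|k}, \tag{12}
$$

which are positive semidefinite by (10). She sends the outcome $\ell$, one of $L+1$ values. Both parties output $\mathbf x(k,\ell)$, or a fixed string if $\ell=0$.

The two outputs always agree, so it suffices to consider one of them. The simulated channel is $\mathcal M_B+\mathcal F$, where

$$
B_{\mathbf x}=\sqrt{f_{\mathbf x}/(1+\varepsilon)}\;\tilde V_{\mathbf x}
$$

and the completely positive map $\mathcal F$ is the contribution of $\ell=0$. By (11), the square root lies in $[1-\varepsilon,1]$ on every nonzero block. Hence $\|B\|\le1$ and $\|B-V^{\otimes n}\|\le2\varepsilon$, and (1) gives $\|\mathcal M_B-\mathcal M^{\otimes n}\|_\diamond\le4\varepsilon$.

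Both $\mathcal M_B+\mathcal F$ and $\mathcal M^{\otimes n}$ preserve the trace. So for every state $\psi$,

$$
\|(\mathcal F\otimes\mathrm{id})(\psi)\|_1
=\operatorname{tr}\big[((\mathcal M^{\otimes n}-\mathcal M_B)\otimes\mathrm{id})(\psi)\big]
\le\|\mathcal M^{\otimes n}-\mathcal M_B\|_\diamond. \tag{13}
$$

The error is therefore at most $8\varepsilon$, at the rates $C+4\delta$ and $S$.

To reach $(C,S)$ itself, choose $n_1<n_2<\cdots$ such that the construction with $\delta=1/j$ has error at most $1/j$ for all $n\ge n_j$, and use it for $n_j\le n<n_{j+1}$. ∎

This completes the proof of Theorem 4.

### B. Non-Feedback Simulation

If Alice need not learn the outcome, Bob can generate some of the noise himself. A *decomposition* of $\mathcal M$ consists of a measurement $\mathcal N$ with nonzero effects $N_w$ and a conditional distribution $q_{x|w}$ such that $M_x=\sum_wq_{x|w}N_w$. Measuring $\mathcal N$ on $|\rho\rangle_{AR}$ and then drawing $X$ from $q$ defines a state on $WXR$.

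**Theorem 7** (achievability part of [1, Theorem 10])**.** *A pair $C,S\ge0$ is achievable for the non-feedback simulation of $\mathcal M$ if some decomposition satisfies*

$$
C\ge\max_\rho I(W:R),\qquad C+S\ge J:=\max_\rho I(W:XR). \tag{14}
$$

*Proof.* As in the fixed-source protocols [5, 25], we run the previous protocol for $\mathcal N$ and let Bob apply $q$. The array may now be too small for (11). We replace that condition with the help of a second truncation, which enters only the analysis.

*The second truncation.* Let $U=(U_w)_w$ be the isometry of $\mathcal N$. Let $Z$ be the column with blocks $Z_{wx}=\sqrt{q_{x|w}}\,U_w$, over the pairs with $q_{x|w}>0$. For a column $B$ indexed by pairs, let $\mathcal M_B$ record only $x$. Then (1) still holds, and $\mathcal M_Z=\mathcal M$.

Since $\sum_wZ_{wx}^\dagger Z_{wx}=M_x$, the maps $Y_{wx}=Z_{wx}M_x^{-1/2}$ on $A_x$ form an isometry $Y$ with $Z=YV$. As in (2),

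$$
I(W:XR)=H(\mathcal N(\rho))+H(\mathcal E_V(\rho))-H(\mathcal E_Z(\rho)).
$$

Fix $\delta>0$ and let $\tau$ be the state that Lemma 1 gives for this function. Put

$$
p_w=\operatorname{tr}[N_w\tau],\qquad
\alpha=\bigoplus_xV_x\tau V_x^\dagger,\qquad
\beta=\bigoplus_{w,x}Z_{wx}\tau Z_{wx}^\dagger/p_w,
$$

and $F=V^\dagger(\log\alpha)V$. The lemma states that $Z^\dagger(\log\beta)Z\le F+J+\delta$. With the spectral decomposition $F^{(n)}=\sum_aaP_a$, define

$$
\Pi_a=\{\log\alpha^{\otimes n}\ge a-n\delta\},\qquad
Q_a=\{\log\beta^{\otimes n}\le a+n(J+2\delta)\},
$$

$$
\hat Z=\sum_aQ_aY^{\otimes n}\Pi_aV^{\otimes n}P_a .
$$

Then

$$
Z^{\otimes n}-\hat Z=\sum_a(1-Q_a)Z^{\otimes n}P_a+\sum_aQ_aY^{\otimes n}(1-\Pi_a)V^{\otimes n}P_a .
$$

Both sums are exponentially small by Lemma 2. For the second, we apply that lemma to $V^\dagger(-\log\alpha)V=-F$.

Because $Y_{wx}\alpha_xY_{wx}^\dagger=p_w\beta_{wx}$, the calculation in (8) gives $\|Q_{a,\mathbf{wx}}Y_{\mathbf{wx}}\Pi_{a,\mathbf x}\|^2\le e^{n(J+3\delta)}p_{\mathbf w}$. The Cauchy–Schwarz inequality for the sum over $a$ then yields

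$$
\hat Z_{\mathbf{wx}}^\dagger\hat Z_{\mathbf{wx}}\le\nu e^{n(J+3\delta)}p_{\mathbf w}M'_{\mathbf x},
\qquad M'_{\mathbf x}:=\sum_aP_aM_{\mathbf x}P_a .
$$

Note that $\sum_{\mathbf x}M'_{\mathbf x}=1$.

*The array.* Apply Proposition 3 to $\mathcal N$ to obtain $\tilde U$ and a distribution. Let $r$ be the average of that distribution and $(p_{\mathbf w})_{\mathbf w}$. Put $\mu=e^{n(C+S+4\delta)}$. For large $n$, (14) gives

$$
\|\tilde U_{\mathbf w}\|^2\le e^{n(C+4\delta)}r_{\mathbf w}\le\mu r_{\mathbf w},\qquad
\hat Z_{\mathbf{wx}}^\dagger\hat Z_{\mathbf{wx}}\le\mu r_{\mathbf w}M'_{\mathbf x}. \tag{15}
$$

Let $\tilde Z_{\mathbf{wx}}=\sqrt{q_{\mathbf x|\mathbf w}}\,\tilde U_{\mathbf w}$. Choose $0<\kappa\le\delta/4$ so that $\tilde Z$ and $\hat Z$ are both within $\varepsilon=e^{-\kappa n}$ of $Z^{\otimes n}$ for large $n$.

Take the least powers of two $K\ge e^{nS}$ and $L\ge e^{n(C+5\delta)}$. Draw an array $\mathbf w(k,\ell)$ from $r$ and define $f_{\mathbf w}$ as before. Write $B^f$ for the column with blocks $\sqrt{f_{\mathbf w}}\,B_{\mathbf{wx}}$. By (15) and Lemma 8, each of the following fails with doubly exponentially small probability, so some array satisfies all three.

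(a) Condition (10) holds for the effects $\tilde U_{\mathbf w}^\dagger\tilde U_{\mathbf w}$. Averaging it over $k$ gives $\|\tilde Z^f\|^2\le1+\varepsilon$.

(b) We have $\|\tilde Z^f-\hat Z^f\|^2\le4\varepsilon^2+\varepsilon$. Here the lemma is applied with $G=1$ to

$$
E_{\mathbf w}=\sum_{\mathbf x}(\tilde Z_{\mathbf{wx}}-\hat Z_{\mathbf{wx}})^\dagger(\tilde Z_{\mathbf{wx}}-\hat Z_{\mathbf{wx}})\le4\mu r_{\mathbf w},
$$

whose sum is at most $4\varepsilon^2\le1$.

(c) For every $\mathbf x$,

$$
\pm\sum_{\mathbf w}(f_{\mathbf w}-1)\hat Z_{\mathbf{wx}}^\dagger\hat Z_{\mathbf{wx}}\le\varepsilon G_{\mathbf x},
\qquad G_{\mathbf x}:=M'_{\mathbf x}+\sum_{\mathbf w}\hat Z_{\mathbf{wx}}^\dagger\hat Z_{\mathbf{wx}} .
$$

Here the lemma is applied with $G=G_{\mathbf x}$ and $\lambda=\mu$.

*The error.* If $\pm\Delta\le G$, then $\|\operatorname{tr}_{A^n}[\Delta\psi]\|_1\le\operatorname{tr}[G\psi]$ for every state $\psi$ of the input and a reference. Since $\sum_{\mathbf x}G_{\mathbf x}\le1+\|\hat Z\|^2\le5$, condition (c) implies $\|\mathcal M_{\hat Z^f}-\mathcal M_{\hat Z}\|_\diamond\le5\varepsilon$.

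Alice measures as in (12), with $\tilde U$ in place of $\tilde V$, and Bob passes $\mathbf w(k,\ell)$ through $q$. The messages $\ell\ne0$ implement the first map in the list

$$
\frac{\mathcal M_{\tilde Z^f}}{1+\varepsilon},\qquad\mathcal M_{\tilde Z^f},\qquad\mathcal M_{\hat Z^f},\qquad\mathcal M_{\hat Z},\qquad\mathcal M^{\otimes n}.
$$

By (1) and (a)–(c), consecutive maps differ by $O(\sqrt\varepsilon)$ in diamond norm. As in (13), the message $\ell=0$ at most doubles the error. We conclude by letting $\delta\to0$ as in Proposition 6. ∎

The converse argument in [1] applies a fixed-source converse to each $\rho$. That gives a decomposition depending on $\rho$, whereas (14) asks for one decomposition that serves every $\rho$. Appendix B shows that the difference matters.

## VI. Extensions and Applications

*Exponential Decay of the Error.* If both inequalities in (9) are strict, we can run the proof of Proposition 6 with $C-4\delta$ in place of $C$, for a small fixed $\delta$. The error then decays exponentially in $n$. We make no claim that the exponent is optimal.

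*Instrument Compression.* As in [1], the feedback protocol can also leave the post-measurement state with Alice. She implements (12) with the Kraus operators $\tilde V_{\mathbf x}/\sqrt{(1+\varepsilon)Lr_{\mathbf x}}$, where $\mathbf x=\mathbf x(k,\ell)$. Since (1) also holds for the maps $\mathcal E_B$, this simulates $\mathcal E_V^{\otimes n}$ with error at most $8\varepsilon$. Any instrument with effects $M_x$ is $\mathcal E_V$ followed by a channel on $A_x$ depending on $x$, which Alice can apply locally.

## VII. Conclusion

Universal measurement compression follows from Winter's random codebook once the measurement has been truncated in operator norm. The truncation comes from a first-order condition on one copy and the multiplicativity of that norm.

We have not determined the exact non-feedback region. The classical result [9] suggests that the decomposition in (14) should be allowed to depend on $\rho$. It would be interesting to know whether this larger region is achievable for every quantum measurement.

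## Appendix A: Sampling Operators

The following is a version of the operator Chernoff bound of Ahlswede and Winter [17], proved by their method. It uses the Golden–Thompson inequality [26], which states that $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}[e^Ye^{Y'}]$ for Hermitian $Y,Y'$.

**Lemma 8.** *Let $r$ be a strictly positive distribution on a finite set, and let $\lambda>0$. Let $E_x$ and $G$ be positive semidefinite operators in dimension $D$, with $\sum_xE_x\le G$ and $E_x\le\lambda r_xG$. Draw $m$ independent samples from $r$, and let $f_x$ be the number of occurrences of $x$ divided by $mr_x$. Then for $0<\varepsilon\le1$,*

$$
-\varepsilon G\le\sum_x(f_x-1)E_x\le\varepsilon G,
$$

*except with probability at most $2De^{-m\varepsilon^2/(4\lambda)}$.*

*Proof.* Restricting to the support of $G$ and conjugating by $G^{-1/2}$, we may assume $G=1$. For the samples $x_1,\dots,x_m$, put $Y_j=E_{x_j}/r_{x_j}$ and $\Delta_j=Y_j-\mathbb EY_j$. The operator to be bounded is $\frac1m\sum_j\Delta_j$.

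From $0\le Y_j\le\lambda$ and $\mathbb EY_j\le1$ we get $\|\Delta_j\|\le\lambda$ and $\mathbb E\Delta_j^2\le\mathbb EY_j^2\le\lambda$. Let $t=\varepsilon/(2\lambda)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $\mathbb Ee^{\pm t\Delta_j}\le e^{t^2\lambda}$.

Applying Golden–Thompson and independence $m$ times gives $\mathbb E\operatorname{tr}e^{\pm t\sum_j\Delta_j}\le De^{mt^2\lambda}$. By Markov's inequality, each of the two bounds fails with probability at most $De^{mt^2\lambda-mt\varepsilon}=De^{-m\varepsilon^2/(4\lambda)}$. ∎

## Appendix B: The Non-Feedback Converse

Nothing above depends on this appendix. We use the classical reverse Shannon theorem in the following form [9, Theorem 1(f)]. A classical channel from $A$ to $X$ has a non-feedback simulation on arbitrary inputs at rates $C,S\ge0$ if, for every input distribution, there is a Markov chain $A-W-X$ with $I(A:W)\le C$ and $I(AX:W)\le C+S$.

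**Proposition 9.** *For the qubit measurement*

$$
M_0=\operatorname{diag}(\tfrac12,0),\qquad M_1=\operatorname{diag}(\tfrac12,\tfrac13),\qquad M_2=\operatorname{diag}(0,\tfrac23),
$$

*there is a pair $(C,S)$ that is achievable without feedback but satisfies (14) for no decomposition.*

*Proof.* The measurement reads a bit $A$ in the computational basis and passes it through a classical channel. Any simulation of that channel therefore gives a simulation of $\mathcal M$ with no larger error.

For an input distribution $\pi$, let $i(\pi)=I(A:X)$ and $h(\pi)=H(X)$, with maxima $i_*$ and $h_*$. The uniform input gives the output distribution $(\frac14,\frac5{12},\frac13)$, so $h_*>\log2\ge i_*$. Every maximizer of $i$ is interior, and $h-i$ is affine and nonconstant, so no $\pi$ maximizes both functions. By compactness, there is $\eta\in(0,1)$ such that every $\pi$ falls under one of two cases.

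- If $h(\pi)\le h_*-\eta$, take $W=X$. Then $I(A:W)\le i_*$ and $I(AX:W)\le h_*-\eta$.
- If $i(\pi)\le i_*-\eta$, use an independent coin to let $W=(0,A)$ with probability $\eta$ and $W=(1,X)$ otherwise. Then $I(A:W)\le i(\pi)+\eta\log2\le i_*$ and $I(AX:W)\le h_*-\eta(h_*-\log2)$.

Hence $(i_*,S)$ is achievable for some $S\ge0$ with $i_*+S<h_*$.

Now suppose that a decomposition has $\max_\rho I(W:R)\le i_*$. Take $\rho=\operatorname{diag}(\pi)$, where $\pi$ maximizes $i$, and measure the reference of $\sum_a\sqrt{\pi_a}\,|aa\rangle$ in the computational basis. This gives a Markov chain $A-W-X$ with $I(A:W)\le i_*=I(A:X)$, which forces $I(A:W|X)=0$.

Consequently, whenever a pair $(w,x)$ has positive probability, the conditional laws of $A$ given $w$ and given $x$ agree. The three values of $x$ give three different conditional laws, and every $w$ has positive probability. Thus $q$ is deterministic, and

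$$
\max_\rho I(W:XR)\ge\max_\rho H(X)=h_*>i_*+S .
$$

So (14) fails. ∎
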